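\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{The cost of stability in the parallel approximation\\ of the exponential of Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of $\exp(A)v$ by shifted linear solves, with shifts and coefficients that give accuracy $e^{-\ell}$ for all negative semidefinite Hermitian matrices $A$. For independent solves, we determine the least number of solves as $\ell\to\infty$ when the amplification of rounding errors is prescribed. With amplification $e^{s\ell}$ this number is asymptotic to $\NN(s)\ell$, for an explicit function $\NN$. The rate $9.28903^{-n}$ of exact arithmetic is attained if and only if $s\ge s_*\approx0.176$. With amplification at most a sufficiently large constant, the number is asymptotic to $\frac{2}{\pi^2}\ell\log\ell$. We then show that a second round of solves removes the logarithm: about $0.545\,\ell$ solves in two rounds suffice, with amplification bounded independently of $\ell$.
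\end{abstract}

\noindent\textbf{Key words.} Matrix exponential, parallel computing, partial fractions, rounding errors, rational approximation, Halphen's constant.

\section{Introduction}

Let $A$ be a negative semidefinite Hermitian matrix. Solving $y'=Ay$, $y(0)=v$, amounts to computing $\exp(A)v$. On a parallel machine it is natural to replace the exponential by
\begin{equation}\label{eq:pf}
r(z)=a_0+\sum_{k=1}^n\frac{a_k}{z-p_k},\qquad p_k\in\C\setminus E,\quad E:=(-\infty,0],
\end{equation}
because the $n$ systems $(A-p_kI)y_k=v$ can be solved simultaneously \cite{GS}. Two quantities govern the result. One is the error $\|\exp-r\|$, where $\|\cdot\|$ is the uniform norm on $E$. The other is the \emph{amplification}
\begin{equation}\label{eq:kappa}
\kappa(r):=\sum_{k=1}^n\frac{|a_k|}{\dist(p_k,E)} .
\end{equation}
If each system is solved with relative residual $u$, then $r(A)v$ is perturbed by at most $u\kappa(r)\|v\|_2$.

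Hecht, Kaber, Perrin, Plagne and Salomon \cite{HKPPS} take for $r$ the reciprocal of the Taylor polynomial of $e^{-z}$. Its error is at most $2^{-n}$ \cite{CMV}. They observe, however, that in double precision the error stops decreasing near $n=34$, and they trace this to the size of the $a_k$. We ask whether such a loss belongs to that approximant or to parallel evaluation itself, and how many solves are needed to avoid it.

Without a constraint on $\kappa$, the optimal rate is known. Gonchar and Rakhmanov \cite{GR} proved that the least error on $E$ of a rational function of degree $n$ is
\begin{equation}\label{eq:GR}
\Lambda^{-n+o(n)},\qquad \Lambda=9.28903\ldots
\end{equation}
Aptekarev \cite{Ap} obtained the sharp constant for real approximants. Xue and Zhang \cite{XZ} recently gave a complete proof that the rate \eqref{eq:GR} determines the limit distribution of the poles.

With a constraint on $\kappa$, the results known to us concern particular constructions. Quadrature on Hankel contours converges geometrically, with exponentially large weights \cite{TWS}. Quadrature on hyperbolas can be made stable, with error $\exp(-cn/\log n)$ \cite{LP}. The parameters of these contours are adapted to the working precision in \cite{LPS,We,DW}. Rounding errors in formulas of type \eqref{eq:pf} are also analyzed in \cite{DP,GSh}; for real poles, \eqref{eq:kappa} is the factor in \cite[Theorem 4.1]{GSh}. Calvetti, Gallopoulos and Reichel \cite{CGR} reduce cancellation by writing a rational function as a product of several partial fraction sums, which are applied in turn.

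In this paper we optimize over all poles and coefficients. Let $n(\ell,K)$ be the least $n$ for which some function \eqref{eq:pf} satisfies $\|\exp-r\|\le e^{-\ell}$ and $\kappa(r)\le K$. We prove the following three results, all asymptotic as $\ell\to\infty$.
\begin{itemize}
\item For fixed $s>0$, $n(\ell,e^{s\ell})\sim\NN(s)\ell$, where $\NN$ is explicit. It decreases strictly up to $s_*\approx0.176$ and equals $1/\log\Lambda$ from there on (Theorem~\ref{th:rate}).
\item For fixed $K$ above an absolute constant, $n(\ell,K)\sim\frac2{\pi^2}\ell\log\ell$ (Theorem~\ref{th:small}). Hence no sequence of functions \eqref{eq:pf} converges geometrically on $E$ with bounded amplification.
\item If the solves are arranged in two successive parallel rounds, geometric convergence and bounded amplification are compatible. With $d$ rounds, the number of solves can be brought within a factor $1+O(1/d)$ of the optimum in exact arithmetic (Theorem~\ref{th:rounds}).
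\end{itemize}
Our optimal approximants have almost all their poles near a vertical segment continued by two curved arcs. The constraint is active on the segment, and the arcs have the symmetry property of \cite{GR}. A change of variable reduces this free boundary problem to the elliptic integral of the unconstrained one.

Section~\ref{sec:scalar} treats the scalar problem. Section~\ref{sec:matrix} turns to matrices and to schemes with several rounds. Section~\ref{sec:eff} compares the resulting costs.

\section{The scalar case}\label{sec:scalar}

We write $x=\re z$, $\HH$ for the upper half-plane and $dA$ for area measure. Laplacians are taken in the sense of distributions. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The optimal rate}

For $|b|<1$ let
\[
J(b):=\int_0^\infty\bigl(1-(1+2bt+t^2)^{-1/2}\bigr)\,t^{-3/2}\,dt .
\]
This function is strictly increasing, is positive for $b\ge0$, and tends to $-\infty$ as $b\to-1$. So there is a unique $\beta\in(0,1)$ with $J(-\beta)=0$. Put $c_0:=2/J(\beta)$ and
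\[
w(t):=\frac{c_0}{|t|^{3/2}\sqrt{1+2\beta t+t^2}}\quad(t\ne0),\qquad
W(t):=2+\int_t^\infty w\quad(t>0).
\]
For $0<\zeta_1\le\zeta_2$ let $S(t):=|(1-t/\zeta_1)(1-t/\zeta_2)|^{1/2}$ and
\[
P:=W(\zeta_1)+\int_0^{\zeta_1}(1-S)w\,dt,\qquad Q:=\int_{\zeta_2}^\infty Sw\,dt,\qquad M:=\sqrt{\zeta_1\zeta_2}.
\]

\begin{lemma}\label{lem:system}
There is $s_*\in(0,1)$ such that, for $s>0$, the system
\begin{equation}\label{eq:system}
P=Q=1+1/s
\end{equation}
has a solution if and only if $s\le s_*$. The solution is unique, continuous in $s$, and real analytic for $s<s_*$. Moreover $\zeta_1=\zeta_2$ if and only if $s=s_*$.
\end{lemma}

\begin{proof}
For $0<t<\zeta_1$, the quantity $M(1-S)=M-\sqrt{(\zeta_1-t)(\zeta_2-t)}$ increases with $\zeta_2$. Hence $MP$ has a positive derivative in $\zeta_2$, while $MQ$ has a negative one. As $\zeta_2\to\infty$, $MP\to\infty$ and $MQ\to0$. For $\zeta_1=\zeta_2=\xi$, integration by parts gives
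\[
MP-MQ=\int_0^\xi W-\int_\xi^\infty(W-2),
\]
which increases strictly and vanishes at one point $\xi_*>0$. Thus $P=Q$ has a solution $\zeta_2\ge\zeta_1$ exactly when $\zeta_1\le\xi_*$. This solution is unique, depends continuously on $\zeta_1$, and equals $\zeta_1$ only at $\xi_*$.

For $\zeta_1<\zeta_2$ the integrals are real analytic in $(\zeta_1,\zeta_2)$, as one sees by mapping their ranges affinely to fixed intervals. Put
\[
P_j:=-\zeta_j\frac{\partial P}{\partial\zeta_j}=\frac12\int_0^{\zeta_1}\frac{tSw}{\zeta_j-t}\,dt,\qquad
Q_j:=-\zeta_j\frac{\partial Q}{\partial\zeta_j}=\frac12\int_{\zeta_2}^\infty\frac{tSw}{t-\zeta_j}\,dt .
\]
Then $P_1>P_2>0$ and $Q_2>Q_1>0$. On the curve $P=Q$ the first paragraph gives $Q_2>P_2$, and along this curve
\[
\frac{dP}{d\log\zeta_1}=-\frac{P_1Q_2-P_2Q_1}{Q_2-P_2}<0 .
\]
Finally $P>W(\zeta_1)>2$, and $W(\zeta_1)\to\infty$ as $\zeta_1\to0$. The lemma follows, with $s_*=1/(P(\xi_*,\xi_*)-1)$.
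\end{proof}

With the solution of \eqref{eq:system}, define
\begin{equation}\label{eq:N}
\NN(s):=\frac{s}{2\pi}\left(\int_{-\infty}^0(S-1)w\,dt+\int_{\zeta_1}^{\zeta_2}Sw\,dt\right)\qquad(0<s\le s_*),
\end{equation}
and $\NN(s):=\NN(s_*)$ for $s>s_*$. This function is continuous, and real analytic on $(0,s_*)$.

\begin{theorem}\label{th:rate}
For every $s>0$,
\[
\lim_{\ell\to\infty}\frac{n(\ell,e^{s\ell})}{\ell}=\NN(s).
\]
The function $\NN$ is strictly decreasing on $(0,s_*]$, and $\NN(s_*)=1/\log\Lambda$.
\end{theorem}

\begin{theorem}\label{th:small}
There is an absolute constant $K_0$ such that, uniformly for $K\ge K_0$,
\[
n(\ell,K)=\Bigl(\frac2{\pi^2}+o(1)\Bigr)\,\ell\log\frac{\ell}{\log K}\qquad\text{as }\frac{\ell}{\log K}\to\infty .
\]
In particular $\NN(s)\sim\frac2{\pi^2}\log\frac1s$ as $s\to0$.
\end{theorem}

The rest of this section proves these theorems. The lower bounds use only the smaller quantity $\kappa_0(r):=\sum_k|a_k|/|p_k|\le\kappa(r)$, through the inequality
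\begin{equation}\label{eq:size}
|r(z)|\le|a_0|+\sum_{k=1}^n\frac{|a_k|}{|p_k|}\Bigl(1+\frac{|z|}{|z-p_k|}\Bigr).
\end{equation}
Note that $|a_0|=|r(\infty)|$ is at most the error on $E$.

\subsection{The curve of poles}

\begin{lemma}\label{lem:W}
Let $\alpha:=-\beta+i\sqrt{1-\beta^2}$. The function $W$ continues to $\HH$ as a two-valued function with branch point $\alpha$ and branches $W$, $2-W$. Its continuation around the origin satisfies
\begin{equation}\label{eq:Wneg}
W(t)=-i\int_{-\infty}^tw\qquad(t<0).
\end{equation}
The function $X:=(W-1)^2$ is holomorphic in $\HH$ and takes no value in $[1,\infty)$. Its only zero is $\alpha$, and this zero is simple.
\end{lemma}

\begin{proof}
By the choice of $c_0$,
\[
W(\zeta)=2c_0\zeta^{-1/2}+c_0\int_0^\zeta\bigl(1-(1+2\beta t+t^2)^{-1/2}\bigr)t^{-3/2}dt .
\]
This is odd in $\sqrt\zeta$ near $0$. So $W$ is purely imaginary on the negative axis, and its limit at $-\infty$ is $-ic_0J(-\beta)=0$. This gives \eqref{eq:Wneg}. A turn around $\alpha$ changes $W$ into $2W(\alpha)-W$ and exchanges the limits $2$ and $0$ at infinity. Hence $W(\alpha)=1$ and $X$ is single valued.

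The function $X$ maps the extended real line bijectively onto a Jordan curve of the sphere, made of $[1,\infty]$ and the half parabola $\{(1+iv)^2:v>0\}$. By the argument principle, the number of preimages is constant on each side of this curve, and the two numbers differ by one. Large values are taken only near $0$, where $X\sim4c_0^2/\zeta$. So $X$ omits $iy$ for large $y>0$, and it is therefore a conformal map onto one side of the curve.
\end{proof}

Fix $s\in(0,s_*]$ and the solution of \eqref{eq:system}. Put
\[
T:=\frac{\zeta_2-\zeta_1}2,\quad \tau:=\frac{\zeta_1+\zeta_2}2,\quad L:=\frac Ms,\quad n_0:=L\,\NN(s),\quad V:=[M-iT,M+iT].
\]
We shall see that, on the exponential scale, $Nn_0$ poles are needed to approximate $e^{Nz}$ with error $e^{-NL}$ and amplification $e^{NM}$.

\begin{proposition}\label{pr:geom}
There is an arc $\gamma$ from $M+iT$ to a point $z_0\in\HH$, analytic except at its ends, such that $F:=\bar\gamma\cup V\cup\gamma$ is a simple arc disjoint from $E$. There is a continuous function $h$ on $\C$, harmonic off $E\cup F$, with the following properties, where $\psi:=h-x$.
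\begin{enumerate}
\item[(a)] $h=-L$ on $E$, $h=x$ on $F$, and $h\le M$ everywhere. At infinity, $h\to-L$ and $\nabla h=O(|z|^{-3/2})$.
\item[(b)] The set $\{\psi<0\}$ has two components. The first, $\Omega_-$, is bounded, contains $(-L,M)$ and borders the left side of $F$. The second, $\Omega_+$, borders the right side. Their closures meet exactly in $F$, and $\psi>0$ outside these closures.
\item[(c)] The normal derivatives $\rho_\pm$ of $-\psi$ into $\Omega_\pm$ are bounded on $F$, and positive except at $z_0,\bar z_0$. They are equal on $\gamma$ and $\bar\gamma$, and $\rho_->\rho_+$ in the interior of $V$.
\item[(d)] The restriction of $\Delta h$ to $E$ is a positive measure. If $\nu_E$ is its mass and $\nu_V:=\int_V(\rho_--\rho_+)|dz|$, then
\[
\int_F\rho_-\,|dz|=2\pi n_0,\qquad \nu_E+\nu_V=4\pi n_0 .
\]
\end{enumerate}
\end{proposition}

For $T=0$ this is the configuration of \cite{GR}. In that case the count of level curves below appears in \cite[Lemma 3.4]{XZ}.

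\begin{proof}
The map
\begin{equation}\label{eq:map}
z=M+\sqrt{(\zeta-\zeta_1)(\zeta-\zeta_2)}
\end{equation}
sends $\HH$ conformally onto $\HH\setminus V$. The intervals $(-\infty,0]$, $[0,\zeta_1]$ and $[\zeta_2,\infty)$ go to $E$, $[0,M]$ and $[M,\infty)$. The intervals $[\zeta_1,\tau]$ and $[\tau,\zeta_2]$ go to the left and right sides of the slit. After integration by parts, \eqref{eq:system} reads
\begin{equation}\label{eq:periods}
\int_0^{\zeta_1}W\,dz=\int_{\zeta_2}^\infty(W-2)\,dz=L+M .
\end{equation}

Let $\Psi:=\int_\alpha^\zeta(W-1)\,dz$. Its two branches are opposite, so $|\re\Psi|$ is single valued and subharmonic. Along the real axis, take the branch given by the definition of $W$ and by \eqref{eq:Wneg}. On $[\zeta_1,\zeta_2]$, $\re\Psi$ is a constant $\psi_0$. By \eqref{eq:periods}, $\re\Psi=\psi_0-L-x$ on $E$, and $\re\Psi=\psi_0+L+x+o(1)$ as $x\to+\infty$. These are the two opposite branches at infinity. Hence $\psi_0=0$, and $\pm\re\Psi=x+L+O(|z|^{-1/2})$ at infinity.

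We next describe the zero set of $\re\Psi$ in $\HH$. By Lemma~\ref{lem:W} it is a smooth curve except at $\alpha$, where $\Psi$ vanishes to order $3/2$ and three arcs meet. By the maximum principle it contains no closed curve. Since $W>2$ on the positive axis, the boundary zeros are $z=-L$ and the points of the slit. The zero set can leave $\HH$ at three places only, and exactly one arc arrives at each.
\begin{itemize}
\item At $z=-L$, the derivative of $\re\Psi$ along the boundary is nonzero.
\item At infinity, the expansion above gives one arc, asymptotic to $x=-L$.
\item If $T>0$, then $\Psi$ has a simple critical point at $\zeta=\tau$, and $\re\Psi$ vanishes on the real axis nearby, so one arc enters $\HH$ there. At the other points of the slit, including its foot, $\partial_x\re\Psi=W-1>0$ and no arc enters. If $T=0$, this inequality gives one arc at $z=M$.
\end{itemize}
The zero set therefore consists of three arcs joining $\alpha$ to these three places.

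Let $z_0$ be the image of $\alpha$, and let $\gamma$ be the image of the arc ending at $\tau$. On $\HH\setminus(V\cup\gamma)$, let $\psi$ be the branch of $\re\Psi$ equal to $-L-x$ on $E$. Extend it by $\psi(\bar z)=\psi(z)$ and put $h=\psi+x$. Since $W$ is real on the positive axis, $h$ is harmonic across $(0,M)$ and $(M,\infty)$. The function $\psi$ changes sign across the other two arcs, which gives (b). On $\gamma$ we have $\rho_\pm=|W-1|$. At $M+iy\in V$ we have $\rho_\pm=W(\tau\pm\sqrt{T^2-y^2})-1$. Since $W$ decreases, (c) follows.

By \eqref{eq:Wneg}, $\Delta h=2|W|\,dx$ on $E$. Integration by parts gives
\[
\nu_E=2M\int_{-\infty}^0(S-1)w\,dt,\qquad \nu_V=2M\int_{\zeta_1}^{\zeta_2}Sw\,dt,
\]
so $\nu_E+\nu_V=4\pi n_0$. As $\nabla h=O(|z|^{-3/2})$, the total mass of $\Delta h$ is zero, that is, $\nu_E=\int_F(\rho_-+\rho_+)|dz|$. Adding $\nu_V$ proves (d).

In (a), only $h\le M$ remains. Since $h$ is subharmonic off $F$, we have $h\le M':=\max_Fx$. Suppose that $M'>M$, and let $z_1\in\gamma$ have real part $M'$. Either $z_1=z_0$, or the tangent at $z_1$ is vertical. In both cases $W-1$ is real there, so $0\le X<1$ by Lemma~\ref{lem:W}. Then $\partial_xh=1\pm\sqrt X>0$, and $h>M'$ just to the right of $z_1$. This is a contradiction.
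\end{proof}

\subsection{Lower estimate}

In this subsection and the next, $f(z):=e^{Nz}$ with $N$ large. A dilation of the variable changes neither $\kappa$ nor $\kappa_0$.

\begin{proposition}\label{pr:lower}
Let $r$ be a rational function with $n$ poles, counted with multiplicity, such that $\|f-r\|\le\frac12e^{-NL}$. If $s<s_*$, assume also that $r$ has the form \eqref{eq:pf} and that $\kappa_0(r)\le e^{N(M-\delta)}$ for a fixed $\delta>0$. Then $n\ge Nn_0-o(N)$, uniformly in $r$.
\end{proposition}

The proof is a potential theoretic version of the alternation argument of de la Vall\'ee Poussin, in which $V$ contributes zeros as well as $E$.

\begin{proof}
We may assume $n\le Nn_0$. Let $\mu$ count the poles of $r$. Let $\psi_\pm$ equal $\psi$ on $\Omega_\pm$ and $0$ elsewhere. Let $O_3$ be the union of two small discs centred at $z_0,\bar z_0$ and disjoint from $E\cup V$. The open sets
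\[
O_0:=(\Omega_-\cup\Omega_+\cup F)\setminus(E\cup\{z_0,\bar z_0\}),\qquad O_1:=\C\setminus\overline{\Omega_+},\qquad O_2:=\C\setminus\overline{\Omega_-}
\]
and $O_3$ cover the plane. Define $U_j$ on $O_j$ by
\begin{align*}
U_0&:=\log\max\bigl(|r|e^{N\psi_-},\,|f-r|e^{N\psi_+}\bigr),&
U_1&:=\log\max\bigl(|f-r|,\,e^{Nh}\bigr),\\
U_2&:=\log\max\bigl(|r|,\,e^{Nh}\bigr),&
U_3&:=\log\max\bigl(|r|,\,|f|\bigr).
\end{align*}
We have $e^{Nh}=|f|e^{N\psi}$. Also $\psi>0$ on $O_1\cap O_2$, while $O_0\cap O_1\subset\Omega_-$ and $O_0\cap O_2\subset\Omega_+$. The triangle inequality therefore shows that any two of $U_0,U_1,U_2$ differ by at most $\log2$ where both are defined. Each of them differs from $U_3$ by at most $\log2+N\sup_{O_3}|\psi|$.

Take a smooth partition of unity $\chi_0,\dots,\chi_3$ subordinate to this cover and independent of $N$, with $\chi_2=1$ near infinity. We choose $\chi_3$ first, by rescaling a fixed bump function, so that $\int|\Delta\chi_3|\,dA$ does not depend on the radius of the discs. Near infinity $U_2=Nh$, which has no flux there. Since $\sum_j\Delta\chi_j=0$, we obtain
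\begin{equation}\label{eq:glue}
\sum_j\int\chi_j\,\Delta U_j=\sum_j\int U_j\,\Delta\chi_j\,dA\le CN\sup_{O_3}|\psi|+O(1),
\end{equation}
where only the term $O(1)$ depends on the radius.

We now bound the left side from below. We use the fact that $\Delta\max(u_1,u_2)\ge-\nu$ whenever $\Delta u_1,\Delta u_2\ge-\nu$; it follows by adding a local potential of $\nu$. It gives $\Delta U_j\ge-2\pi\mu$ for $j=1,2,3$. By the error bound, $U_1=Nh$ near $E$, and for large $N$ also $U_2=Nh$ near $E\cap\operatorname{supp}\chi_2$. So $E$ contributes $N\nu_E$.

In $O_0$ we have $\Delta\psi_\pm=-\rho_\pm|dz|$, carried by $F$. As $\rho_-\ge\rho_+$,
\[
\Delta U_0\ge-2\pi\mu-N\rho_-|dz| .
\]
Suppose that $s<s_*$, and let $z\in V$ be at distance at least $N^{-2}$ from the $p_k$. For large $N$, \eqref{eq:size} gives $|r(z)|<|f(z)|/2$. Near such a point $U_0=\log|f-r|+N\psi_+$, so $\Delta U_0=-N\rho_+|dz|$. The other points of $V$ have total length $O(1/N)$. Thus $V$ contributes an additional $N\nu_V-O(1)$. This is also true for $s=s_*$, where $\nu_V=0$.

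By Proposition~\ref{pr:geom}(d), the left side of \eqref{eq:glue} is at least
\[
-2\pi n-2\pi Nn_0+N(\nu_E+\nu_V)-O(1)=2\pi(Nn_0-n)-O(1).
\]
Since $\psi(z_0)=0$, the supremum in \eqref{eq:glue} can be made arbitrarily small.
\end{proof}

\subsection{Construction of the approximant}

We begin with an elementary tool. For a complex measure $\nu$ put $\kappa(\nu):=\int d|\nu|(t)/\dist(t,E)$. Call a disc of radius $\varrho$ \emph{admissible} if its centre is at distance $D\ge4\varrho$ from $E$.

\begin{lemma}\label{lem:disc}
Let $\nu$ be carried by an admissible disc. Given $k$ equally spaced points on the concentric circle of radius $2\varrho$, there is a function \eqref{eq:pf} with these poles and $a_0=0$ such that
\[
\kappa(r)\le10\,\kappa(\nu),\qquad \Bigl\|\int\frac{d\nu(t)}{z-t}-r(z)\Bigr\|\le4\Bigl(\frac{2\varrho}D\Bigr)^k\kappa(\nu).
\]
\end{lemma}

\begin{proof}
Let $\omega$ be the monic polynomial vanishing at the points $p_j$, and let $l_j$ be their Lagrange polynomials. Then
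\[
\frac1{z-t}-\sum_j\frac{l_j(t)}{z-p_j}=\frac{\omega(t)}{\omega(z)(z-t)} .
\]
For $t$ in the disc and $z\in E$, we have $|\omega(t)|\le2(2\varrho)^k$, $|\omega(z)|\ge D^k/2$ and $|l_j(t)|\le4/k$. Also $\dist(t,E)\le\frac52\dist(p_j,E)$. Take $a_j=\int l_j\,d\nu$.
\end{proof}

\begin{proposition}\label{pr:upper}
Let $0<s<s_*$ and $\epsilon>0$. There is a compact set $\mathcal K\subset\C\setminus E$ such that, for all large $\ell$, some function \eqref{eq:pf} with $a_0=0$ satisfies
\[
\|\exp-r\|\le e^{-\ell},\qquad\kappa(r)\le e^{(s+\epsilon)\ell},\qquad n\le(\NN(s)+\epsilon)\ell,
\]
and has its poles in $\ell\mathcal K$, at mutual distances at least $\ell^{-3}$.
\end{proposition}

We correct an explicit guess by solving a $\db$ equation, in the spirit of \cite{MM}. Small discs around the four singular points of $F$ are left out and are treated afterwards by Lemma~\ref{lem:disc}. No local model is then needed at these points.

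\begin{proof}
Let $B_t$ be the union of the closed discs of radius $t$ centred at $z_0$, $\bar z_0$ and $M\pm iT$. Fix a small $\delta>0$. Constants may depend on $\delta$ but not on $N$, and $N$ tends to infinity through the multiples of $2\pi/\nu_E$. The subscripts $-$ and $+$ now denote the branch of a function on the left and right of $F$, continued analytically across $F$.

\medskip\noindent\emph{Step 1: a function of size $e^{Nh}$.}
Let $H$ be a multivalued holomorphic function on $\C\setminus(E\cup F)$ with real part $h$. Its period around $F$ is $\pm i\nu_E$, so $e^{NH}$ is single valued. On each of $\gamma,\bar\gamma$, the function $H_-+H_+-2z$ is an imaginary constant. Define $j$ on $F$ to be $0$ on $V$, and on each of $\gamma,\bar\gamma$ to be the constant in $i[0,2\pi)$ for which $e^{NH_-+NH_++j}=-f^2$. Orient $F$ from $\bar z_0$ to $z_0$ and put
\[
R(z):=\sqrt{(z-z_0)(z-\bar z_0)},\qquad
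\sigma(z):=\frac{R(z)}{2\pi i}\int_F\frac{j(t)\,dt}{R_-(t)(t-z)},\qquad
\lambda(z):=\frac{\sqrt{1+2\beta\zeta+\zeta^2}}{\zeta-\tau}.
\]
Here $\zeta$ is related to $z$ by \eqref{eq:map}, and both roots are holomorphic off $F$ and asymptotic to $z$. By the Plemelj formula, $\sigma_-+\sigma_+=j$. Moreover $\lambda_-=-\lambda_+$ on $\gamma,\bar\gamma$, while $\lambda_\pm\ge c>0$ on $V$. Set
\[
G:=\exp(NH+\sigma-C_0\lambda),\qquad g_-:=G_-/f,\qquad g_+:=-G_+/f .
\]
Outside $B_{\delta/2}$, $|G|$ is comparable to $e^{Nh}$. For a large constant $C_0$,
\begin{equation}\label{eq:gpm}
g_-g_+=1\ \text{ on }\gamma\cup\bar\gamma,\qquad |g_\pm|\le\tfrac1{10}\ \text{ on }V\setminus B_{\delta/2}.
\end{equation}

The set $F\setminus B_{\delta/2}$ consists of three analytic arcs. Near each, $\xi:=H_--z$ is a conformal coordinate. It maps the arc to a segment of the imaginary axis, whose length is the integral of $\rho_-$ over the arc, and the left side to $\re\xi<0$. A \emph{collar} is the preimage of a thin rectangle having this segment as its middle line. On $V$, the derivative $d(H_+-z)/d\xi$ equals $-\rho_+/\rho_-\in(-1,0)$. We take the collar of $V$ so thin that this derivative stays in a compact subset of $\{|t|<1,\ \re t<0\}$.

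\medskip\noindent\emph{Step 2: a meromorphic approximant.}
Put $b:=1+g_-g_+$ in the collar of $V$, and $b:=1$ in the other two. For an unknown function $m=e^\varphi$ with $|\varphi|\le1$, define in the collars
\[
q:=\begin{cases}b-1+g_-m&\text{on the left of }F,\\ g_-g_+/b-1+g_+m&\text{on the right of }F,\end{cases}
\]
and let $q_0$ be the same expression without its last term. By Step 1, $q$ and $q_0$ are $O(e^{-cN})$ at any fixed positive distance from $F$.

Let $\chi_0:\C\to[0,1]$ be smooth, equal to $1$ near $F$, and supported in the union of $B_\delta$ and the collars. Let $\chi_1:\C\setminus F\to[0,1]$ be smooth, equal to $1$ near $\overline{\Omega_-}\setminus F$, and equal to $0$ near $\overline{\Omega_+}\setminus F$ and near infinity. Outside $B_\delta$, the gradient of $\chi_1$ is carried by a compact subset of $\{\psi>0\}$, which misses the collars. Outside $E\cup F\cup B_\delta$ put
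\[
\tilde r:=\chi_1f-\frac{Gm}{1+\chi_0q}.
\]
Direct differentiation shows that $\tilde r$ is meromorphic there if
\begin{equation}\label{eq:dbar}
\db\varphi=\Theta(z,\varphi):=\frac{f\,\db\chi_1}{G}\,e^{-\varphi}+\frac{q\,\db\chi_0}{1+\chi_0q_0}.
\end{equation}
Set $\Theta=0$ in $B_\delta$. Then $\Theta$ is carried by a fixed compact set disjoint from $F$, and $|\Theta|+|\partial_\varphi\Theta|=O(e^{-cN})$ for $|\varphi|\le1$. For large $N$, the map
\[
\varphi\longmapsto\frac{R(z)}\pi\int\frac{\Theta(t,\varphi(t))}{R(t)(z-t)}\,dA(t)
\]
is therefore a contraction of the unit ball of $L^\infty(\C)$. Its fixed point is $O(e^{-cN})$. Off $F$ it lies in $W^{1,p}_{\rm loc}$ for every finite $p$ and solves \eqref{eq:dbar}, so the chain rule and Weyl's lemma apply.

Near $F$, $\varphi$ is $R$ times a holomorphic function. Hence $m_-m_+=1$. Choose thinner collars, of the same length, on a neighbourhood of which $\chi_0=1$. In these \emph{inner collars}, $m_--1$ and its derivative are $O(e^{-cN})$, and the formulas for $\tilde r$ on the two sides both reduce to
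\begin{equation}\label{eq:local}
\tilde r=\frac{f\,b}{b+g_-m_-}.
\end{equation}
So $\tilde r$ is meromorphic outside $E\cup B_\delta$. Outside the inner collars it has no poles and satisfies $|\tilde r|\le|f|+Ce^{Nh}$.

\medskip\noindent\emph{Step 3: poles and residues.}
In the collar of $V$, for large $N$, the functions $|g_-|$ and $|g_-g_+|$ increase with $\re\xi$, and $|g_+|$ decreases. By \eqref{eq:gpm}, the left half of its inner collar contains no pole, and $|\tilde r|\le2|f|$ there. In the right half, $|g_+|\le1/10$.

In that right half, and in the other two inner collars, write the denominator of \eqref{eq:local} as $1+e^\Phi$. Thus $e^\Phi=g_-(m_-+g_+)$ in the first case and $e^\Phi=g_-m_-$ in the second. In both cases, for large $N$ and up to an imaginary constant in $\Phi$,
\[
\Phi=N\xi+O(1),\qquad |d\Phi/d\xi-N|\le N/2,\qquad |b|\le1+|e^\Phi| .
\]
Rectangles are convex, so $\Phi/N$ is bi-Lipschitz on each, uniformly in $N$. The poles lie at points where $\Phi\in i\pi(2\mathbb Z+1)$. They are therefore simple, at least $c/N$ apart, and within $O(1/N)$ of $F$. Their number is at most
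\[
\frac N{2\pi}\int_F\rho_-|dz|+O(1)=Nn_0+O(1).
\]
Since $x\le M$ on $F$, their residues $\tilde a_k=-fb/\Phi'$ are $O(e^{NM}/N)$. Using $\Phi$ as the variable of integration also gives $\int|1+e^\Phi|^{-1}dA=O(1)$, whence
\begin{equation}\label{eq:L1}
\int_{B_{2\delta}\setminus B_\delta}|\tilde r|\,dA=O\bigl(e^{N(M+2\delta)}\bigr).
\end{equation}

\medskip\noindent\emph{Step 4: a rational approximant.}
Choose a neighbourhood $\mathcal U$ of $E\cup\{\infty\}$, away from $B_{2\delta}$ and the collars, on which $h\le\delta-L$. Let $\theta_1,\theta_2:\C\to[0,1]$ be smooth. We require that $\theta_1=0$ near $B_\delta$, that $\theta_1=1$ outside $B_{2\delta}$, that $\theta_2=0$ near $E\cup\{\infty\}$, and that $\theta_2=1$ outside $\mathcal U$. The function
\[
\hat r:=\theta_1\Bigl(\chi_1f-\frac{\theta_2\,Gm}{1+\chi_0q}\Bigr)
\]
has compact support. On $E$ it equals $\chi_1f$, which differs from $f$ by at most $e^{-NL}$. Moreover
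\[
\db\hat r=\pi\sum_k\theta_1(p_k)\tilde a_k\,\delta_{p_k}+\tilde r\,\db\theta_1+\bigl[(1-\theta_2)f\,\db\chi_1-Gm\,\db\theta_2\bigr].
\]
The bracket is carried by a fixed bounded part of $\mathcal U$. It is $O(e^{N(\delta-L)})$, because $x<h$ wherever $\db\chi_1\ne0$. The Cauchy--Pompeiu formula gives, uniformly for $z\in E$,
\[
f(z)=\sum_k\frac{\theta_1(p_k)\tilde a_k}{z-p_k}+\frac1\pi\int\frac{\tilde r\,\db\theta_1}{z-t}\,dA(t)+O\bigl(e^{N(\delta-L)}\bigr).
\]

Apply Lemma~\ref{lem:disc} to the integral over each disc of $B_{2\delta}$. By \eqref{eq:L1}, an error $O(e^{-NL})$ requires at most $C_1N/\log(1/\delta)$ new poles, where $C_1$ does not depend on $\delta$. We rotate the new poles so that they stay at distance $N^{-3}$ from the old ones. This is possible because the excluded angles have measure $O(1/N)$. The resulting rational function $r$ satisfies
\[
\|f-r\|=O(e^{N(\delta-L)}),\qquad\kappa(r)=O(e^{N(M+2\delta)}),\qquad n\le N\Bigl(n_0+\frac{C_1}{\log(1/\delta)}\Bigr)+O(1).
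\]
Take $\delta$ small, let $N$ be the least allowed value above $\ell/(L-2\delta)$, and replace $r(z)$ by $r(z/N)$.
\end{proof}

\subsection{Convergence rates}

\begin{proof}[Proof of Theorem~\ref{th:small}]
We prove the formula for $n(\ell,K)$. The assertion on $\NN$ will follow from the limit in Theorem~\ref{th:rate}.

\medskip\noindent\emph{Lower bound.}
Let $\|\exp-r\|\le e^{-\ell}$ and $\kappa_0(r)\le K$, with $1\le\log K\le\ell$. The function $U:=\log^+(e^\ell|e^z-r(z)|)$ vanishes on $E$ and satisfies $\Delta U\ge-2\pi\mu$, where $\mu$ counts the poles. Write $z=e^{t+i\theta}$, with $|\theta|\le\pi$. By \eqref{eq:size}, the mean of $|r|$ for the measure $dt\,d\theta$ on any annulus $t_0\le t\le t_0+1$ is at most $CK$, with $C$ absolute. By Jensen's inequality, the mean of $U$ is $O(\ell)$ on every such annulus inside $|z|\le\ell$.

Fix a small $\eta>0$. Choose a smooth even concave function $\omega$ on $[-\pi,\pi]$, with $\omega(0)=1$ and $\omega(\pm\pi)=0$, such that $\omega''$ is carried by $\frac\pi2-2\eta\le|\theta|\le\frac\pi2-\eta$. Then $\int|\omega''|\ge2/(\frac\pi2+2\eta)$. Let $\rho_0:=C_\eta\log K$, with $C_\eta$ fixed below. Let $\chi$ be a smooth function with values in $[0,1]$ and $|\chi''|\le C$, carried by $[\log\rho_0,\log\ell]$ and equal to $1$ on $[\log\rho_0+1,\log\ell-1]$. We test $\Delta U$ against $\chi(t)\omega(\theta)$. The singular part of the Laplacian of this function lies on $E$, where $U=0$. Hence
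\[
2\pi n\ge-\iint U\,(\chi''\omega+\chi\omega'')\,dt\,d\theta\ge\iint U\chi\,|\omega''|\,dt\,d\theta-O(\ell).
\]
On the support of $\chi\omega''$ we have $|e^z|\ge2\Gamma$, where $\Gamma:=\frac12e^{\rho_0\sin\eta}$. If $\Gamma\ge1$, then $U\ge\ell$ there wherever $|r|\le\Gamma$. In each annulus, the set where $|r|>\Gamma$ has measure at most $CK/\Gamma$. Choose $C_\eta$ so large that $\Gamma\ge1$ and $CK\sup|\omega''|\le\eta\Gamma$. Summing over the annuli gives
\[
2\pi n\ge\Bigl(\frac2{\pi/2+2\eta}-\eta\Bigr)\ell\Bigl(\log\frac\ell{\rho_0}-3\Bigr)-O(\ell).
\]
As $\eta$ is arbitrary, the lower bound follows.

\medskip\noindent\emph{Upper bound.}
Fix a small $\delta>0$ and put
\[
x_0:=\tfrac12\log K,\qquad\sigma:=\log\ell,\qquad\rho_1:=\max(x_0,\sigma),\qquad\lambda:=\frac{(1+2\delta)\ell}{\pi/2-\delta}.
\]
Choose $\rho_2\in[\delta\ell/2,\delta\ell]$ with $\lambda\log(\rho_2/\rho_1)\in2\pi\mathbb Z$. Then $\rho_2>\rho_1$ when $\ell/\log K$ is large. For $z\in E$ we use Cauchy's formula
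\[
e^z=\frac1{2\pi i}\int g(t)\,dt,\qquad g(t):=\frac{e^t}{t-z},
\]
on a symmetric contour. Its upper half consists of the segment $\Gamma_1$ from $x_0$ to $-\sigma+i\rho_1$, the vertical segment $\Gamma_2$ up to $-\sigma+i\rho_2$, and a ray of direction $e^{3\pi i/4}$. We keep only the initial part $\Gamma_3$ of the ray, of length $2\ell$. This costs $O(e^{-\sqrt2\,\ell})$.

On $\Gamma_2$ we use the trapezoidal rule in the variable $\log\rho$, where $t=-\sigma+\rho e^{i\theta}$. Let
\[
\Sigma:=\{\rho_1<\rho<\rho_2,\ \delta<\theta<\pi-\delta\},\qquad \phi(t):=\exp\Bigl(i\lambda\log\frac{t+\sigma}{i\rho_1}\Bigr),
\]
so that $|\phi|=e^{-\lambda(\theta-\pi/2)}$. The zeros $t_j$ of $1+\phi$ in $\Sigma$ lie on $\Gamma_2$, and there are $\frac\lambda{2\pi}\log(\rho_2/\rho_1)$ of them. Let $\partial_l$ and $\partial_r$ be the left and right halves of the positively oriented boundary of $\Sigma$. The residue theorem gives
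\begin{equation}\label{eq:trap}
\int_{\Gamma_2}g=-2\pi i\sum_j\frac{g(t_j)}{\phi'(t_j)}-\int_{\partial_l}\frac{g\,\phi}{1+\phi}+\int_{\partial_r}\frac g{1+\phi}.
\end{equation}
Since $|\phi'(t_j)|=\lambda/\dist(t_j,E)$, the sum is a function \eqref{eq:pf} of $z$ with amplification $O(e^{-\sigma}\log\ell)=O(1)$.

The function $\phi$ is positive on the circular sides of $\Sigma$. Hence the factors multiplying $g$ in \eqref{eq:trap} are bounded by $2e^{-\lambda|\theta-\pi/2|}$ on the whole boundary. The straight sides contribute at most
\[
C_\delta\,e^{\rho_2-\lambda(\pi/2-\delta)}\log\ell=o(e^{-\ell}).
\]
On the circular sides $|e^t|\le e^{\rho|\theta-\pi/2|}$ and $\rho\le\lambda/2$. They therefore give Cauchy integrals of measures $\nu$ with $\kappa(\nu)\le1$ for large $\ell$.

The integrals over $\Gamma_1$ and $\Gamma_3$ are Cauchy integrals of measures with $\kappa(\nu)\le Ce^{x_0}$, where $C$ is absolute. On $\Gamma_1$ we have $\dist(t,E)\ge|t|/\sqrt2\ge cx_0$, so this segment is covered by $O(1+\log(\rho_1/x_0))$ admissible discs. The circular sides and $\Gamma_3$ are covered by $C_\delta$ such discs. Apply Lemma~\ref{lem:disc} with $O(\ell)$ poles per disc, and treat the lower half of the contour in the same way. We obtain an error at most $e^{-\ell}$, an amplification at most $C\sqrt K$ with $C$ absolute, and
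\[
n\le\frac\lambda\pi\log\frac{\rho_2}{\rho_1}+C\ell\log\frac{\rho_1}{x_0}+C_\delta\ell .
\]
For $K\ge K_0$ we have $C\sqrt K\le K$. Finally $\log(\rho_1/x_0)$ vanishes if $x_0\ge\log\ell$, and is at most $\log\log\ell$ otherwise. In both cases it is $o(\log(\ell/\log K))$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Apply Proposition~\ref{pr:upper} with a parameter $s'<\min(s,s_*)$. Apply Proposition~\ref{pr:lower} with $N=(\ell-\log2)/L$ and with a parameter $s''\in(s,s_*)$, or $s''=s_*$ if $s\ge s_*$. All limit points of $n(\ell,e^{s\ell})/\ell$ then lie between $\NN(s'')$ and $\NN(s')$. The limit follows by continuity.

At $s_*$, Proposition~\ref{pr:lower} applies to all rational functions. So $\NN(s_*)$ is the unconstrained constant, which is $1/\log\Lambda$ by \eqref{eq:GR}. The limit formula shows that $\NN$ is nonincreasing, and the lower bound just proved shows that it is unbounded near $0$. Being real analytic on $(0,s_*)$, it is constant on no subinterval.
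\end{proof}

\section{Hermitian matrices and inexact arithmetic}\label{sec:matrix}

Throughout this section $A$ is Hermitian and negative semidefinite, so that $\|Y(A)\|_2\le\|Y\|$ for every function $Y$ bounded on $E$.

\subsection{One round of solves}

The scalar results describe the true worst case error of inexact solves, and not only a bound for it.

\begin{corollary}\label{cor:one}
Fix $0<\vartheta<1$. Consider the formula $a_0v+\sum_{k=1}^na_ky_k$, where the $y_k$ are only known to satisfy $\|(A-p_kI)y_k-v\|_2\le u\|v\|_2$. As $u\to0$, the least $n$ for which some such formula has error at most $u^\vartheta\|v\|_2$, for all $A$, $v$ and $y_k$, is
\[
\bigl(\vartheta\,\NN(1/\vartheta-1)+o(1)\bigr)\log(1/u).
\]
\end{corollary}

\begin{proof}
For $\|v\|_2=1$, the worst case error is at most $\|\exp-r\|+u\kappa(r)$. Exact solves with $1\times1$ matrices show that it is at least $\|\exp-r\|$. Taking $A=0$ and aligning the phases of the residuals shows that it is at least $u\kappa_0(r)$. The lower bound in Theorem~\ref{th:rate} was proved with $\kappa_0$ in place of $\kappa$, and $\NN$ is continuous. Apply the theorem with $\ell\sim\vartheta\log(1/u)$.
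\end{proof}

\subsection{Several rounds of solves}

A \emph{scheme} is a finite sequence of vectors $y_0=v,y_1,\dots,y_I$, whose last term is the output. Each $y_i$ is either a linear combination $\sum_{j<i}c_{ij}y_j$, or a solve $(A-p_iI)^{-1}y_j$ with $j<i$ and $p_i\notin E$. Coefficients and shifts do not depend on $A$ or $v$. The scheme has $d$ \emph{rounds} if every chain of dependent steps contains at most $d$ solves.

We have $y_i=Y_i(A)v$ for a rational function $Y_i$. Adding a vector $e$ to $y_i$ changes the output by $Z_i(A)e$, where $Z_i$ is also rational. Define the size $\sigma_i$ of a step to be $\sum_j|c_{ij}|\,\|Y_j\|$ for a linear combination, and $\|Y_j\|/\dist(p_i,E)$ for a solve. The \emph{amplification} of the scheme is
\[
K:=\sum_{i=1}^I\sigma_i\,\|Z_i\| .
\]
Suppose that each solve has relative residual at most $u$, and that each linear combination has an error at most $u$ times the sum of the norms of its terms. Then the output differs from $\exp(A)v$ by at most $(\|\exp-Y_I\|+uK+O(u^2))\|v\|_2$.

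Let $n_d(\ell,K)$ be the least number of solves in a scheme with $d$ rounds, amplification at most $K$, and $\|\exp-Y_I\|\le e^{-\ell}$. With one round, the output is a function \eqref{eq:pf}, and the solves alone contribute $\kappa(r)$ to the amplification. Conversely, direct evaluation of \eqref{eq:pf} has amplification $2\kappa(r)+|a_0|$. Hence
\[
n(\ell,K)\le n_1(\ell,K)\le n(\ell,K/3)\qquad(K\ge3).
\]
So one round with bounded amplification needs a number of solves of order $\ell\log\ell$. Two rounds do not.

\begin{theorem}\label{th:rounds}
Put
\[
C_2:=\frac1{(1-s_*)\log\Lambda},\qquad C_d:=\frac{d-1+s_*}{(d-1-s_*)\log\Lambda}\quad(d\ge3).
\]
For every $d\ge2$ and $C>C_d$ there is a constant $K$, depending only on $d$ and $C$, such that $n_d(\ell,K)\le C\ell$ for all large $\ell$.
\end{theorem}

A scheme with $n$ solves computes a rational function of degree at most $n$. By \eqref{eq:GR}, no number of rounds can therefore give a constant below $1/\log\Lambda$.

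The proof uses products of partial fraction sums, as in \cite{CGR}. The next lemma shows that $d$ factors reduce the amplification to about its $d$th root. For a single approximant this is still exponentially large. We therefore apply the lemma to differences of successive approximants, whose small size on $E$ absorbs what remains.

\begin{lemma}\label{lem:split}
Fix $d\ge2$, $C>0$ and a compact set $\mathcal K\subset\C\setminus E$, and let $\ell$ be large. Let $D\ne0$ be a rational function vanishing at infinity. Assume that it has at most $C\ell$ poles, all simple, lying in $\ell\mathcal K$ at mutual distances at least $\ell^{-3}$. Colour the poles independently and uniformly with $d$ colours. With probability at least $1-\ell^{-2}$, we can write $D=D_1\cdots D_d$, where $D_i$ has the form \eqref{eq:pf}, its poles are those of colour $i$, and
\[
\|D_i\|\le e^{\ell^{2/3}}\|D\|^{1/d},\qquad\kappa(D_i)\le e^{\ell^{2/3}}\kappa(D)^{1/d}.
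\]
\end{lemma}

\begin{proof}
Write $D=a\prod_kl_k(z)/(z-p_k)$, where each $l_k$ is either $1$ or $(z-z_k)/\max(1,|z_k|)$. Let $D_i$ be a fixed root $a^{1/d}$ times the product of the factors whose pole has colour $i$. Put $\eta:=\ell^{-4}$, and let $v_k(z)$ be the mean of $\log|l_k(t)/(t-p_k)|$ on the circle $|t-z|=\eta$. The mean of $\log|t-p|$ on this circle is $\log\max(|z-p|,\eta)$. Hence, for $|z|\le\ell^2$, the function $v_k$ is $O(\log\ell)$ and is Lipschitz with constant $2/\eta$.

Hoeffding's inequality \cite{Ho} states that a sum of $n$ independent centred variables, each bounded by $B$, exceeds $t$ in modulus with probability at most $2\exp(-t^2/(2nB^2))$. Apply it with $t=\ell^{3/5}$ at the $O(\ell^{14})$ points of a net of mesh $\ell^{-5}$. With the stated probability,
\[
\Bigl|\sum_{k\text{ of colour }i}v_k(z)-\frac1d\sum_kv_k(z)\Bigr|\le2\ell^{3/5}\qquad(|z|\le\ell^2,\ 1\le i\le d).
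\]
If, in addition, $z$ is at distance at least $2\eta$ from the poles, subharmonicity gives
\begin{equation}\label{eq:split}
|D_i(z)|\le e^{2\ell^{3/5}}\max_{|t-z|=\eta}|D(t)|^{1/d}.
\end{equation}
On the circle of radius $2\eta$ about a pole, we may use $|D(t)|=O(\ell^5\kappa(D))$ in \eqref{eq:split}. This bounds the residues of $D_i$ and proves the estimate for $\kappa(D_i)$.

For the other estimate, the maximum principle in $\C\setminus E$ gives, with principal square roots,
\[
|D(t)|^2\le\|D\|^2\prod_k\left|\frac{\sqrt t+\overline{\sqrt{p_k}}}{\sqrt t-\sqrt{p_k}}\right|^2
=\|D\|^2\prod_k\Bigl(1+\frac{4\re\sqrt t\,\re\sqrt{p_k}}{|\sqrt t-\sqrt{p_k}|^2}\Bigr).
\]
Within distance $\eta$ of $E$ or of the circle $|z|=\ell^2$, each factor is $1+O(\ell^{-1/2})$. So $|D(t)|\le e^{O(\sqrt\ell)}\|D\|$ there. Now use \eqref{eq:split} on $[-\ell^2,0]$ and on that circle. The maximum principle for $D_i$ in $|z|\ge\ell^2$ covers the rest of $E$.
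\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rounds}]
Fix $C'>1/\log\Lambda$ and $\theta$ with $s_*/(d-1)<\theta<1$. Let $\ell_j:=\theta^j\ell$, and let $J$ be the last index for which $\ell_J$ exceeds a large constant $\ell_*$. Proposition~\ref{pr:upper}, with $s$ slightly below $s_*$, gives functions $r_j$ with at most $C'\ell_j$ poles and
\begin{equation}\label{eq:levels}
\|\exp-r_j\|\le3e^{-\ell_j},\qquad\kappa(r_j)\le3e^{s_*\ell_j}\qquad(0\le j\le J).
\end{equation}
The factors $3$ allow us to replace $r_j(z)$ by $e^{t_j}r_j(z-t_j)$, with any $t_j\in[0,1]$. Choose $t_{J-1},\dots,t_0$ in turn so that the poles of $r_j$ are at distance at least $\ell_j^{-3}$ from those of $r_{j+1}$. The excluded values of $t_j$ have measure $O(1/\ell_j)$, so this is possible. Now
\[
r_0=r_J+\sum_{j<J}D^{(j)},\qquad D^{(j)}:=r_j-r_{j+1},\qquad\|D^{(j)}\|\le6e^{-\theta\ell_j},\qquad\kappa(D^{(j)})\le6e^{s_*\ell_j}.
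\]

Colour the poles of all the $r_j$ independently, once and for all. If $\ell_*$ is large, then $\sum_j\ell_j^{-2}<1$. For some colouring, Lemma~\ref{lem:split} therefore factors every $D^{(j)}$, with
\[
\|D^{(j)}_i\|\le\omega_j:=6\exp\bigl(\ell_j^{2/3}-\theta\ell_j/d\bigr),\qquad
\kappa(D^{(j)}_i)\le K_j:=6\exp\bigl(\ell_j^{2/3}+s_*\ell_j/d\bigr).
\]
In round $i$ we apply $D_i^{(j)}(A)$ in partial fraction form, for all $j$ in parallel. We compute $r_J(A)v$ in the first round, and add all the results at the end.

The steps that apply one factor contribute at most $3K_j\omega_j^{d-1}$ to the amplification, since the other factors enter only through their norms on $E$. The final sum contributes at most $\|r_J\|+\sum_j\|D^{(j)}\|$. The total is thus at most a constant times
\[
e^{s_*\ell_*/\theta}+\sum_{j<J}\exp\Bigl(d\,\ell_j^{2/3}-\frac{(d-1)\theta-s_*}d\,\ell_j\Bigr),
\]
which is bounded independently of $\ell$. Each pole of $r_0$ is used once, and each other pole twice. The number of solves is at most $C'\ell(1+\theta)/(1-\theta)$.

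For $d=2$, the two uses of a pole of $r_j$, $0<j<J$, can be merged, because it has the same colour in $D^{(j-1)}$ and $D^{(j)}$. For a pole of colour $1$, both solves have the right-hand side $v$, so one suffices. For a pole of colour $2$, both solutions enter only the final sum. We multiply the two right-hand sides by their residues, add them, and solve once. By the triangle inequality, this changes the bound on the amplification by a constant factor at most. The number of solves is now at most $C'\ell/(1-\theta)+O(1)$.

Replacing $\ell$ by $\ell+\log3$ removes the factor $3$ from the error. It remains to take $C'$ close to $1/\log\Lambda$ and $\theta$ close to $s_*/(d-1)$.
\end{proof}

\begin{remark}
For these schemes the terms of higher order in $u$ are harmless when $u\le e^{-\ell}$. Indeed $uK_j\le\omega_j$ in that case, because $(\theta+s_*)/d<1$. The full rounding error in the $j$th product is at most $\bigl((\omega_j+CuK_j)^d-\omega_j^d\bigr)\|v\|_2$, which is $O(uK_j\omega_j^{d-1})\|v\|_2$. Taking $\ell=\log(1/u)$ gives a total error $O(u)\|v\|_2$, with $O(\log(1/u))$ solves in two rounds.
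\end{remark}

\section{Efficiency of the schemes}\label{sec:eff}

Numerically, $\beta\approx0.6522$, $c_0\approx0.7388$, $\xi_*\approx0.2142$ and $s_*\approx0.1761$. These values are not used in the proofs. The table gives the leading order of the number of solves for accuracy $e^{-\ell}$, with conjugate shifts counted separately.

\begin{center}
\begin{tabular}{llll}
\hline
Rounds&Amplification&Solves&Status\\
\hline
any&unrestricted&$\ell/\log\Lambda\approx0.449\,\ell$&optimal \cite{GR}\\
$1$&$e^{s\ell}$, $s\ge s_*$&$\ell/\log\Lambda$&optimal\\
$1$&$e^{s\ell}$, $0<s<s_*$&$\NN(s)\,\ell$&optimal\\
$1$&a large constant&$\frac2{\pi^2}\,\ell\log\ell$&optimal\\
$2$&a large constant&$0.545\,\ell$&sufficient\\
$d$&a large constant&$(1+O(1/d))\,\ell/\log\Lambda$&sufficient\\
\hline
\end{tabular}
\end{center}

By Corollary~\ref{cor:one}, independent solves keep the rate of exact arithmetic up to the fraction $1/(1+s_*)\approx0.85$ of the digits delivered by the linear solver. Beyond that fraction the cost per digit increases strictly, and it tends to infinity as the fraction tends to $1$. A loss of digits of the kind observed in \cite{HKPPS} is thus shared by every family \eqref{eq:pf} that converges geometrically on $E$. With bounded amplification, the best error with $n$ independent solves is $\exp(-(\frac{\pi^2}2+o(1))\,n/\log n)$, whereas two rounds reach about $6.27^{-n}$.

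These statements are asymptotic, and we report no numerical experiments. The lower bounds concern fixed formulas valid on the whole half-line. They do not cover methods that adapt to $A$ and $v$, or that exploit a bounded spectrum. We have not estimated the constant $K$ in Theorem~\ref{th:rounds}, and we do not know the optimal constants for $d\ge2$.

\end{document}
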